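# Fixed Points, Odometers and Chain Transitivity: The Limit Sets of Finite Action Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines, up to topological conjugacy, which dynamical systems occur as limit sets when a finite action model is iterated on a finite Kripke model. Limits are taken in the Stone topology of the basic modal language. For Boolean preconditions without postconditions, the limit set is known to be a fixed point. We show that for Boolean preconditions with postconditions, the limit sets are exactly the odometers with a computably enumerable set of periods. For modal preconditions, they are exactly the chain transitive, zero-dimensional systems with a $\Pi^0_2$ presentation. Each of these two classes is produced by one fixed two-agent S5 action model. For the larger class, that action model has no postconditions, and its preconditions have modal depth one. For countable initial models, the same classification holds without the computability conditions.

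## 1 Introduction

An action model describes an informational event, and product update computes its effect on a Kripke model. Repeating the event gives a process with a finite description and an infinite future. Van Benthem's *Finite Evolution Conjecture* [4] held that, in the absence of factual change, such a process must end in a cycle. Sadzik [16] refuted the conjecture, which leaves the question of what the process can end in.

Klein and Rendsvig [12, 14] supplied the means to make this question precise. They showed that action models induce continuous maps, called *clean maps*, on compact spaces of Kripke models. Every orbit therefore approaches a limit set, and this set is itself a dynamical system. They observed that it is a single point if the action model is finite, *Boolean* (its preconditions are propositional) and *static* (it has no postconditions). They also gave an example in which it is uncountable. They closed by proposing to seek a full description of the recurrence that clean maps can show, through a finer parametrization of these maps.

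This paper gives such a description for finite action models. The parameters are those customary in epistemic planning: the modal depth of preconditions and the presence of postconditions. The table lists exactly the limit sets that occur, up to conjugacy.

| Preconditions | Postconditions | Finite initial model | Countable initial model |
|---|---|---|---|
| depth $0$ | none | a fixed point | a fixed point |
| depth $0$ | allowed | odometers with computably enumerable scale | all odometers |
| depth $\le k$, for any $k\ge1$ | none, or allowed | chain transitive, zero-dimensional $\Pi^0_2$ systems | all chain transitive, zero-dimensional systems |

The first row is due to [16, 12]. The other two are our contribution. In the second row, the truth value of each formula is eventually periodic, and computable enumerability is the only constraint on the scale that these periods generate. The conditions in the last row are met by the limit set of *any* computable orbit of a continuous map on Cantor space. So two agents, with no factual change and no nested knowledge in preconditions, already produce every such limit behavior.

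Earlier universality results concern computation or single formulas. Static action models emulate Turing machines [13]. Achilleos [1] recently proved plan existence undecidable for static actions of depth one. Under iterated announcements on suitable, in general infinite, models, a formula can follow any sequence of truth values [2, 17]. To identify a limit set, one must control all formulas at once. The machinery of the emulation must add nothing to the limit dynamics, and one update must correspond to exactly one step of the target system.

Section 2 fixes terminology and a method for building action models. Section 3 treats Boolean maps. Section 4 shows that static maps of depth one run cellular automata in real time. Section 5 realizes chain transitive systems and states the main theorem. Section 6 derives consequences for logical convergence and for continuous dynamical systems, and Section 7 concludes.

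*Remark 1.* We assume familiarity with bisimulation and characteristic formulas [6], with product update as defined in [12], and with the arithmetical hierarchy. "Computably enumerable" is abbreviated c.e.

## 2 Clean Maps and Limit Systems

We use the basic modal language over finitely many atoms and agents. Models are countable and pointed. The **$k$-type** of a world is its class under $k$-bisimilarity. There are finitely many $k$-types, each defined by a formula of depth at most $k$.

A **modal space** $\boldsymbol X$ is a set of pointed models modulo modal equivalence, with the Stone topology. A sequence converges to $x$ iff, for each $k$, it eventually has the $k$-type of $x$. We consider only compact modal spaces, as in [12, Thm. 1], and we write a model for its class. All our constructions take place in the compact space of all S5 models for two agents $a,b$.

A **finite clean map** on $\boldsymbol X$ is a self-map induced by product update with a finite multi-pointed action model, where each model of the space satisfies the precondition of exactly one designated action. Postconditions are conjunctions of literals. Clean maps are continuous [12, Prop. 7]. The map has **depth $k$** if all preconditions have modal depth at most $k$, and it is **Boolean** if it has depth $0$. It is **static** if all postconditions are $\top$, and **S5** if the relations of the action model are equivalence relations.

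A **system** $(Y,T)$ is a non-empty compact metrizable space with a continuous self-map. Two systems are **conjugate** if some homeomorphism carries one map to the other.

**Definition 1.** The **limit set** $\omega_f(x)$ is the set of accumulation points of the sequence $(f^n(x))_{n\in\mathbb N}$. Together with the restriction of $f$, it forms the **limit system** of $x$ under $f$.

Three notions describe the limit systems that occur. The first generalizes finite cycles.

**Definition 2.** A **scale** is a non-empty set $D$ of positive integers closed under divisors and least common multiples. The **odometer** $O_D$ is the inverse limit of the groups $\mathbb Z/d\mathbb Z$, $d\in D$, with the map that adds $1$.

A finite scale gives a finite cycle. For an infinite scale, every point is recurrent and none is periodic.

**Definition 3.** A system $(Y,T)$ is **chain transitive** if for all $y,y'\in Y$ and $\varepsilon>0$ there are $y=y^0,\dots,y^n=y'$ in $Y$, with $n\geq 1$, such that each $y^{j+1}$ is within $\varepsilon$ of $T(y^j)$.

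For the third notion, let $\Omega=\{0,1\}^{\mathbb N\times\mathbb N}$. For $y\in\Omega$, call $y_t=y(t,\cdot)$ the $t$-th **column** of $y$. The **shift** is given by $(\sigma y)_t=y_{t+1}$. The **$k$-block** $y|k$ is the restriction of $y$ to $\{0,\dots,k-1\}^2$. A **subshift** is a non-empty closed set $Y\subseteq\Omega$ with $\sigma Y\subseteq Y$, and $L(Y)$ is the set of blocks of its points.

Every zero-dimensional system is conjugate to a subshift in this sense: enumerate its clopen sets as $U_0,U_1,\dots$, and record at $(t,i)$ whether $T^t(y)\in U_i$.

**Definition 4.** A system is **$\Pi^0_2$** if it is conjugate to a subshift $Y$ for which $L(Y)$ is a $\Pi^0_2$ set.

We will specify action models by the effect they should have. To give an S5 model, we assign each world an **$a$-address** and a **$b$-address**, and let $R_\alpha$ relate the worlds with the same $\alpha$-address. In the models we build, each world satisfies exactly one atom, its **color**.

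A **step** is a point-preserving map $\pi\colon M'\to M$ between S5 models, together with maps $\mathrm{tag}_a,\mathrm{tag}_b$ from $M'$ to a finite set, such that for both agents $\alpha$,
$$wR'_\alpha v\quad\text{iff}\quad \pi(w)R_\alpha\pi(v)\ \text{ and }\ \mathrm{tag}_\alpha(w)=\mathrm{tag}_\alpha(v).$$
The worlds in $\pi^{-1}(w)$ are the **children** of $w$. The **signature** of a world of $M'$ consists of its two tags and its color.

**Lemma 1.** *Consider a family of steps over common finite sets of tags and colors. Suppose that the points of all the models $M'$ have the same signature $\gamma$. Suppose also that, throughout the family, the set of signatures of the children of a world depends only on its $k$-type. Then some finite S5 clean map $f$ of depth $k$ satisfies $f(M)=M'$ for every step in the family. If children always have the color of their parent, $f$ can be taken static.*

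*Proof.* Take the signatures as actions, with agent $\alpha$ relating those that have the same $\alpha$-tag. The precondition of a signature is the disjunction of the formulas for those $k$-types whose worlds have a child with that signature. Its postcondition makes its color the only true atom, or is $\top$ in the static case. Add one further action, related only to itself, with precondition $\neg pre(\gamma)$ and postcondition $\top$. Designate this action and $\gamma$. This gives a clean map on the space of all S5 models.

Send $w\in M'$ to the pair consisting of $\pi(w)$ and the signature of $w$. This maps $M'$ onto the part of the product that does not use the further action, and that part is closed under both relations. The map preserves points and colors, and it preserves and reflects both relations. Hence it is a bisimulation. ∎

## 3 Boolean Maps and Odometers

Boolean updates preserve $k$-bisimilarity, a fact that underlies the decidability of propositional epistemic planning [18]. It also restricts their limit systems. The static case below is Sadzik's theorem [16]; see also [7]. We include a proof to cover our setting.

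**Proposition 1.** *Let $f$ be a finite Boolean clean map and $x$ a model. For each $k$, the $k$-type of $f^n(x)$ is eventually periodic in $n$. Let $p_k$ be its least eventual period, and let $D$ be the set of divisors of the numbers $p_k$. Then $D$ is a scale, and the limit system of $x$ is conjugate to $O_D$. If $x$ is finite, $D$ is c.e., uniformly in $x$ and $f$. If $f$ is static, $D=\{1\}$.*

*Proof.* Two $k$-bisimilar worlds $w,v$ satisfy the same preconditions. By induction on $k$, the worlds $(w,e)$ and $(v,e)$ are then $k$-bisimilar for every action $e$ executable at them. So $f$ induces a map on the finite set of $k$-types, and the type of $f^n(x)$ enters a cycle, of length $p_k$. Clearly $p_k$ divides $p_{k+1}$.

The $k$-types that occur infinitely often thus correspond bijectively to the residues of $n$ modulo $p_k$, and these correspondences are compatible as $k$ varies. By compactness, limit points correspond bijectively to compatible sequences of such types. This gives a homeomorphism from $\omega_f(x)$ to $\varprojlim\mathbb Z/p_k\mathbb Z=O_D$ which turns $f$ into addition of $1$. For finite $x$, one computes $p_k$ by updating until a $k$-type repeats.

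Let $f$ be static, with $s$ actions. The worlds of $f^n(x)$ are the pairs $(w,e)$ where $e$ is a word of $n$ actions executable at $w$. Call two words *$N$-alike* if each action occurs equally often in both, or at least $N$ times in both.

Suppose that $e,e'$ are $sN$-alike and that $e$ is letterwise related to $g$ for some agent. We find a word $g'$, $N$-alike to $g$, to which $e'$ is related. For a letter that occurs equally often in $e$ and $e'$, use the same successors as in $g$. For any other letter, some successor $\eta$ is used at least $N$ times. Use each other successor as often as before, but at most $N$ times, and use $\eta$ for the remaining occurrences, of which there are at least $N$.

By induction, $(w,e)$ and $(w,e')$ are $k$-bisimilar whenever $e,e'$ are $s^k$-alike. The same designated action is executed at every step, so the $k$-type of $f^n(x)$ is constant for $n\ge s^k$. ∎

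For the converse, we must create every period in a given scale, and no formula may acquire a period outside it. As in [3], we regard the worlds after $n$ updates as words of length $n$ read by a finite automaton. Here the words are the first $n$ digits of the memory of a counter machine, and the computation runs along the accessibility relations. Period $d$ will come from the binary digits of the solution to $(2^d-1)S\equiv-1 \pmod{2^n}$.

**Proposition 2.** *There is a finite, Boolean, two-agent S5 clean map $f_0$ such that every odometer $O_D$ is conjugate to the limit system of some model under $f_0$. If $D$ is c.e., the model can be taken finite, and it can be computed from an index for $D$.*

*Proof.* **Instructions.** A *memory* assigns natural numbers to five counters $m,j,c_1,c_2,c_3$ and integers to two registers $S,A$. An *instruction* is one of the following relations between memories. Primes mark new values, and all other entries stay unchanged.

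| Instruction | Requirement | Change |
|---|---|---|
| idle | all entries are $0$ | none |
| next | all entries except $m$ are $0$ | $m'=m+1$ |
| enter | all entries except $m$ are $0$ | $c_1'=m$ |
| $\mathrm{inc}_i$ | none | $c_i'=c_i+1$ |
| $\mathrm{dec}_i$ | $c_i>0$ | $c_i'=c_i-1$ |
| $\mathrm{zero}_i$ | $c_i=0$ | none |
| guess | $j=S=A=0$ | $S'$ is arbitrary |
| add | $m>0$ | $m'=m-1,\ j'=j+1,\ A'=A+S$ |
| test | $m=0,\ A=-1$ | none |

The *$n$-truncation* of a memory replaces each counter value $c$ by $\min(c,n)$ and each register by its residue in $\{0,\dots,2^n-1\}$. An *$n$-instance* of an instruction is the $n$-truncation of a pair belonging to it. The *status* of an $n$-instance records which of its counter values equal $n$. For add, it also records the carry $\lfloor (A+S)/2^n\rfloor$.

An $(n+1)$-truncation is determined by its $n$-truncation and its *digit*. The digit records which counters equal $n+1$, and the coefficient of $2^n$ in each register. We have:

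> $(*)$ The instruction and status of an $n$-instance determine, independently of $n$, which pairs of digits extend it to an $(n+1)$-instance, and the status of each extension.

To see this, note that an instruction imposes independent conditions on groups of entries. For the counter condition $c'=c+1$, the pair $(n,n)$ is extended by the digits $(0,1)$ and $(1,1)$, and every other pair only by $(0,0)$. Decrements are symmetric. Counters required to be equal share a digit, which may be $1$ just if they equal $n$. Counters required to be $0$ get digit $0$. The register conditions are checked bit by bit, and only addition needs a carry.

**The map.** A *program* $P$ is a countable directed graph whose edges are labeled with instructions, with a distinguished idle loop at a node $q_0$. Let $P_n$ be the graph whose vertices are the pairs $(q,u)$ of a node and an $n$-truncated memory. For each edge of $P$ from $q$ to $q'$ and each $n$-instance $(u,u')$ of its instruction, $P_n$ has an edge from $(q,u)$ to $(q',u')$. This edge is labeled with the instruction and the status. The *root* is $(q_0,0)$.

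Let $K(P_n)$ be the model whose worlds are the ends of the edges of $P_n$, two for each edge. The $a$-address of an end is its vertex, and its $b$-address is its edge. Its color gives the label of the edge and says whether it is the source or the target end. The point is the source end of the idle loop.

Truncation defines a step $K(P_{n+1})\to K(P_n)$, with the digit of the vertex as $a$-tag and the pair of digits of the edge as $b$-tag. By $(*)$, the color of a world determines the signatures of its children. The point of $K(P_{n+1})$ always has the same signature. So Lemma 1 gives one Boolean map $f_0$ with
$$f_0^n(K(P_0))=K(P_n)\qquad\text{for all }P\text{ and }n.$$
If $P$ is finite, so is $K(P_0)$.

**The program.** Put $D^*=\{2^d-1:d\in D\}$. Take a deterministic counter machine on $c_1,c_2,c_3$, with initial node $q_1$ and terminal node $q_2$, which reaches $q_2$ from the input $(m,0,0)$ iff $m\in D^*$. Finite three-counter machines accept all c.e. sets in this way [15, Ch. 14]. For arbitrary $D$, use an infinite chain of $\mathrm{dec}_1$ edges, with $\mathrm{zero}_1$ edges to $q_2$ at the appropriate places.

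Obtain $P$ by adding a node $q_0$ with an idle loop and a next loop, an enter edge from $q_0$ to $q_1$, a guess edge from $q_2$ to a new node $q_3$, and an add loop and a test loop at $q_3$.

Form the graph of $P$ on untruncated memories and omit the guess, add and test edges. Let $B$ be the component of the root, with directions ignored. Machine edges preserve $m$, and the only other edges of $B$ at machine vertices are enter edges. So every machine vertex of $B$ is connected by machine edges to the initial configuration for its value of $m$. In a deterministic machine, a configuration that is connected to a terminal configuration leads to it. Hence $B$ has exactly one vertex $h_m$ at $q_2$ for each $m\in D^*$, and no other vertices at $q_2$.

Fix $k$. An edge changes the largest counter by at most one. So for large $n$, no counter within distance $k+1$ of the root of $P_n$ reaches $n$. Up to that distance, $P_n$ therefore looks like $B$ with one *tail* attached to $h_m$ for each $S<2^n$. The tail consists of a guess edge followed by $m$ add edges, along which $A$ takes the values $0,S,\dots,mS$ modulo $2^n$. It ends in a test loop iff $mS\equiv-1\pmod{2^n}$. No further edges meet the tail, since add is injective and increases $j$, while guess requires $j=0$.

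With $\theta=S/2^n$, the $j$-th add edge has carry $\lfloor j\theta\rfloor-\lfloor(j-1)\theta\rfloor$. Equally labeled tails at the same vertex are bisimilar in $K(P_n)$, so only the set of labeled tails at each $h_m$ matters.

**The periods.** Fix $m=2^d-1$. As $m$ is odd, exactly one tail at $h_m$ has a test loop.

Consider first the other tails. As a function of $\theta$, the sequence of carries is constant on each of finitely many half-open intervals that partition $[0,1)$. For large $n$, each interval contains at least two multiples of $2^{-n}$. So the set of labeled tails without a test loop is eventually independent of $n$.

For the tail with the loop, $mS=r2^n-1$, where $1\le r\le m$ and $r2^n\equiv1\pmod m$. Thus $r$ depends only on $n \bmod d$. If $2^n\ge m$, then for $1\le j\le m$,
$$\lfloor j\theta\rfloor=\Big\lfloor \frac{jr}{m}-\frac{j}{m2^n}\Big\rfloor=\Big\lceil\frac{jr}{m}\Big\rceil-1 .$$
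So this labeled tail eventually depends only on $n\bmod d$. Its carries sum to $r-1$. They all vanish iff $2^n\equiv 1\pmod m$, that is, iff $d$ divides $n$.

Only finitely many $h_m$ lie within distance $k+1$ of the root. Hence the $k$-type of $K(P_n)$ eventually depends only on $n$ modulo a least common multiple of members of $D$. This shows $p_k\in D$.

Conversely, let $d\in D$ and $m=2^d-1$. An edge with a given label can be followed by a formula of the form $\Diamond_a(p\wedge\Diamond_b(p'\wedge\cdots))$. So some formula says that the root begins a path consisting of $m$ next edges, an enter edge, the accepting run on $m$, a guess edge, $m$ add edges without carry, and a test edge. For large $n$, this formula holds in $K(P_n)$ iff $d$ divides $n$. Hence $d$ divides some $p_k$. By Proposition 1, the limit system of $K(P_0)$ is conjugate to $O_D$. ∎

*Remark 2.* In [12], nontrivial recurrence for Boolean maps is derived from Lemma 1.2 of that paper, according to which such maps emulate arbitrary Turing machines. This cannot hold in the sense used there, where a formula reads each tape cell. A machine can write a sequence into one cell that is not eventually periodic, which Proposition 1 excludes. The conclusion about recurrence is nevertheless correct: apply Proposition 2 to any infinite scale.

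## 4 Static Maps of Depth One

Under static updates, a world keeps its valuation, and the set of valuations that an agent considers possible can only shrink. The $1$-type of a world therefore changes only boundedly often along any line of descent. A precondition of depth one thus cannot read a memory cell that is rewritten indefinitely.

We get around this by using each cell only once. The models have three levels: a reserve that never changes, a copy of it that reads, and a pruned copy that is read and then discarded. Each update moves the levels down by one. Copying reserve or boundary states to enlarge a model is also used in [1] and [13].

Let $Q$ be a finite set with at least two elements, including a **blank** $0$. A **configuration** is a map $c\colon\mathbb N^2\to Q$. It is **finite** if almost all cells are blank. A **cellular automaton** of radius $\rho$ is a map $F$ on configurations such that $F(c)(v)$ is a fixed function of the values $c(v-\delta)$, $\delta\in\{-\rho,\dots,\rho\}^2$. Positions outside $\mathbb N^2$ show a special symbol, and we require $F(c)(v)=0$ whenever all these values are blank or special. Cellular automata are closed under composition, and they include the shift $\sigma$.

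**Proposition 3.** *For every cellular automaton $F$, there are a finite, static, two-agent S5 clean map $f$ of depth one and a topological embedding $M$ of $Q^{\mathbb N^2}$ into the modal space such that $f\circ M=M\circ F$. Moreover, from each finite configuration $c$ one can compute a finite model $x$ with $\omega_f(x)=M(\omega_F(c))$.*

*Proof.* By grouping cells into $\rho\times\rho$ squares, we may assume radius $1$. Put $\Delta=\{-1,0,1\}^2$.

**Folded grids.** For $2\le N\le\infty$, let $\kappa_N$ replace each coordinate of a cell by its minimum with $N$. The graph $G_N$ has vertex set $\kappa_N(\mathbb N^2)$. Its edges are the triples
$$(\kappa_N(u),\ \delta,\ \kappa_N(u+\delta)),\qquad \delta\in\Delta,\quad u,\,u+\delta\in\mathbb N^2,$$
together with a *boundary loop* $(u,\lambda_r,u)$ whenever $u_r=N$, for $r=1,2$. The middle entry of an edge is its label. We read $\infty+1$ as $\infty$.

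The map $\kappa_N$ sends edges of $G_{N+1}$ to edges of $G_N$. The *lifts* of an edge $(u,\delta,v)$ are its preimages. They have the form $(u+s,\delta,v+s')$, where the possible pairs $(s_r,s'_r)$ are chosen independently in each coordinate $r$:

- Unless $u_r=v_r=N$, the pair is $(0,0)$.
- If $u_r=v_r=N$, there are two options. One is $(1,1)$. The other is $(0,0)$, $(0,1)$ or $(1,0)$, according as $\delta_r$ is $0$, $1$ or $-1$.

A loop labeled $\lambda_r$ lifts like a loop labeled $0$, except that $s_r=1$ is required. So the possible pairs $(s,s')$ depend only on the label and on the boundary loops at $u$ and $v$.

**The models.** Say that $c$ *fits* $N$ if $N=\infty$ or $c$ is blank outside $\{0,\dots,N-2\}^2$. Then $F(c)$ fits $N+1$. For a *level* $\ell\in\{0,1,2\}$, write $\ell^+=\min(\ell+1,2)$.

If $c$ fits $N$, the worlds of $M_N(c)$ are the tuples $(e,\alpha,q,\ell)$, where $e=(u,\delta,v)$ is an edge of $G_N$, $\alpha$ is an agent, $q\in Q$ and $\ell$ is a level, subject to
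$$q=c(u)\quad\text{if }\ell=0.$$
The $\alpha$-address of this world is $(u,\ell)$. Its address for the other agent $\bar\alpha$ is $(v,\ell^+)$. Its color is $(\delta,\alpha,q)$. The point is $(e_0,a,0,2)$, where $e_0$ is the loop labeled $0$ at the origin.

Consider the $\alpha$-class with address $(v,\ell)$. The set of colors that occur in it determines the following data.

1. *The boundary loops at $v$.* A color $(\lambda_r,\alpha,q)$ occurs for some $q$ iff $v_r=N$.
2. *The level $\ell$.* The number of $q$ for which $(0,\bar\alpha,q)$ occurs is $0$, $1$ or $|Q|$, according as $\ell$ is $0$, $1$ or $2$.
3. *The value $F(c)(v)$, if $\ell=1$.* For $\delta\in\Delta$, the color $(\delta,\bar\alpha,q)$ occurs iff some edge $(u,\delta,v)$ has $c(u)=q$. An edge $(u,\delta,v)$ exists iff $v-\delta\in\mathbb N^2$, and then $c(u)=c(v-\delta)$. Indeed, $u=v-\delta$ unless some $v_r=N$, in which case both cells are blank.

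**The step.** Define $\pi\colon M_{N+1}(F(c))\to M_N(c)$ by
$$\pi(e,\alpha,q,\ell)=(\kappa_N(e),\alpha,q,\ell^+).$$
It preserves colors and points. If a world has address $(v,\ell)$ for some agent, its parent has address $(\kappa_N(v),\ell^+)$ for that agent. Let the corresponding tag be $(v-\kappa_N(v),\ell)$. An address determines, and is determined by, the parent's address together with the tag. So $\pi$ is a step, and the signature of the point is always the same.

The children of $(e,\alpha,q,\ell)$, with $e=(u,\delta,v)$, are as follows.

- If $\ell=2$, they are the worlds $(e',\alpha,q,\ell')$ with $e'$ a lift of $e$ and $\ell'\in\{1,2\}$.
- If $\ell=1$ and $q=F(c)(u)$, they are the worlds $(e',\alpha,q,0)$ with $e'$ a lift of $e$.
- Otherwise there are none.

Here we use that $F(c)(u+s)=F(c)(u)$ for every lift, since both cells are blank if $s\neq0$.

The $1$-type of a world gives its color and the sets of colors in its two classes. By 1–3 and the description of lifts, it determines the signatures of the children, independently of $N$ and $c$. Lemma 1 now gives a static map $f$ of depth one with
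$$f(M_N(c))=M_{N+1}(F(c))\qquad\text{whenever $c$ fits $N$.}$$

**The embedding.** Put $M=M_\infty$. Worlds within $k$ steps of the point have both vertices in $\{0,\dots,k\}^2$. So for $N>k$, the $k$-type of $M_N(c)$ is independent of $N$ and depends only on the restriction of $c$ to that square. In particular, $M$ is continuous.

For injectivity, note that in $M(c)$ the color of a world determines the difference between its $a$-vertex and its $b$-vertex. A sequence of agents and colors therefore determines the final vertices of every path from the point that follows it. Given $v$, choose a path through worlds of level $2$ to the world $((v,0,v),a,0,1)$. This path exists for every $c$. Now $c(v)=q$ iff some path with the same agents and colors ends in a world whose $a$-class contains the color $(0,b,q)$ and no other color $(0,b,q')$. This is expressed by a modal formula. So $M$ is injective, and by compactness it is an embedding.

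Finally, let $c$ be finite. Choose a finite $N$ that it fits, and put $x=M_N(c)$. For $n>k$, the model $f^n(x)=M_{N+n}(F^n(c))$ has the same $k$-type as $M(F^n(c))$. So the two sequences have the same accumulation points. ∎

## 5 The Limit Systems of Finite Clean Maps

It remains to produce a prescribed subshift as the limit set of a finite configuration. We first find a computable point with this limit set. We then slow it down until it can be computed ahead of time, and finally we let a cellular automaton deliver it.

That chain transitivity characterizes abstract limit sets is classical; see [8]. The effective argument follows the pattern of Hellouin de Menibus and Sablik [10], who trace $\Pi_2$-computable connected sets of measures by computable paths. Related realizations of chain mixing subshifts as generic limit sets of cellular automata appear in [9].

A **$k$-chain** is a sequence $y^0,\dots,y^n$ in $\Omega$, with $n\ge1$, such that $(\sigma y^j)|k=y^{j+1}|k$ for all $j<n$. A subshift is chain transitive iff, for every $k$, any two of its points are joined by a $k$-chain within it. An **asymptotic orbit** is an infinite sequence $(y^n)$ such that, for each $k$, we have $(\sigma y^n)|k=y^{n+1}|k$ for all large $n$.

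**Lemma 2.** *Let $(y^n)$ be an asymptotic orbit. Suppose that, for each $i$, $z(n,i)=y^n(0,i)$ for all large $n$. Then $\omega_\sigma(z)$ is the set of accumulation points of $(y^n)$.*

*Proof.* For fixed $(t,i)$ and large $n$,
$$y^n(t,i)=y^{n+1}(t-1,i)=\dots=y^{n+t}(0,i)=(\sigma^nz)(t,i).\qquad∎$$

**Lemma 3.** *Every chain transitive subshift $Y$ equals $\omega_\sigma(z)$ for some $z\in\Omega$. If $L(Y)$ is $\Pi^0_2$, then $z$ can be taken computable.*

*Proof.* In the $\Pi^0_2$ case, write $L(Y)=\bigcap_kW_k$ with uniformly c.e. sets $W_0\supseteq W_1\supseteq\cdots$. In the general case, put $W_k=L(Y)$ and ignore computability.

Let $W$ be the c.e. set of blocks $v$ such that, with $k$ the size of $v$, we have $v|j\in W_k$ for all $j\le k$. Enumerate $W$ without repetition and pad each block with zeros. This gives points $u^0,u^1,\ldots\in\Omega$.

As $L(Y)\subseteq W$, each block of $Y$ is a block of infinitely many $u^s$. A $j$-block outside $L(Y)$ lies outside some $W_k$. It can then come only from members of $W$ of size less than $\max(j,k)$, so it is a block of only finitely many $u^s$. Hence $Y$ is the set of accumulation points of $(u^s)$.

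Let $k(s)$ be the largest $k\le s$ for which some $k$-chain leads from $u^s$ to $u^{s+1}$ with all intermediate points among $u^k,\dots,u^s$. The value $k=0$ always qualifies. Both $k(s)$ and such a chain are found by searching finite graphs.

We claim that $k(s)\to\infty$. Fix $k$. For large $s$, the $(k+1)$-blocks of $u^s$ and $u^{s+1}$ are those of points $y,y'\in Y$, and every $(k+1)$-block of $Y$ is that of some $u^r$ with $k\le r\le s$. Take a $k$-chain in $Y$ from $y$ to $y'$. Replace its ends by $u^s$ and $u^{s+1}$, and each other point by such a $u^r$ with the same $(k+1)$-block. The result is still a $k$-chain, so $k(s)\ge k$.

Concatenating the chosen chains therefore gives a computable asymptotic orbit. It passes through every $u^s$, and the indices of its terms tend to infinity. So its set of accumulation points is $Y$, and Lemma 2 gives $z$. ∎

Call $z\in\Omega$ **fast** if some Turing machine, given $t$ in binary, outputs a word $w$ with $z_t=w000\ldots$ in time polynomial in the length of its input.

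**Lemma 4.** *For each computable $z\in\Omega$ there is a fast $z'$ with $\omega_\sigma(z')=\omega_\sigma(z)$. A machine for $z'$ can be computed from one for $z$.*

*Proof.* We wait for the computation of $z$ by repeating almost closed pieces of its orbit.

For $n\ge1$, let $k(n)$ be the largest $k<n$ such that $(\sigma^rz)|k=(\sigma^nz)|k$ for some $r$ with $k\le r<n$. Let $r(n)$ be the least such $r$, and put $l(n)=n-r(n)$. For fixed $k$, only finitely many $n$ show a $k$-block that has not appeared since time $k$. So $k(n)\to\infty$, and hence $r(n)\to\infty$.

Fix an algorithm that prints, for $n=1,2,\dots$, a *record* consisting of $r(n)$ and the first $n$ entries of each of $z_0,\dots,z_n$. Let it finish record $n$ at step $\tau_n$. Put $s_1=2^{\tau_1}$, and let $s_{n+1}$ be least such that
$$s_{n+1}>s_n,\qquad s_{n+1}\ge2^{\tau_{n+1}},\qquad s_{n+1}-s_n\equiv1\pmod{l(n)}.$$
For $s_n\le t<s_{n+1}$, let $\nu(t)$ be the element of $\{r(n)+1,\dots,n\}$ congruent to $n+t-s_n$ modulo $l(n)$. Let $z'_t$ consist of the first $n$ entries of $z_{\nu(t)}$, followed by zeros. Columns before $s_1$ are zero.

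We have $\nu(s_n)=\nu(s_{n+1}-1)=n$. So at each step, $\nu$ either increases by one or jumps from some $n$ to $r(n)+1$. Since $k(n)\to\infty$, the sequence $(\sigma^{\nu(t)}z)_t$ is an asymptotic orbit. Since $\nu$ tends to infinity and takes every positive value, its set of accumulation points is $\omega_\sigma(z)$. Lemma 2 gives $\omega_\sigma(z')=\omega_\sigma(z)$.

To compute $z'_t$, run the printing algorithm for $\lfloor\log_2t\rfloor$ steps. Every $n$ with $s_n\le t$ has its record finished by then. For the finished records, compute the numbers $s_n$. They have $O(\log t)$ digits, since $s_n\le2^{\tau_n}+n^2$. Take the last with $s_n\le t$, compute $\nu(t)$, and read $z'_t$ from record $n$. If there is no such $n$, output the empty word. This takes time polynomial in $\log t$. ∎

**Proposition 4.** *There is a cellular automaton $F$, with $\{0,1\}\subseteq Q$, that agrees with $\sigma$ on $\Omega$ and has the following property. From a machine witnessing that $z$ is fast, one can compute a finite configuration $c$ with $\omega_F(c)=\omega_\sigma(z)$.*

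*Proof.* Fix a one-dimensional cellular automaton $H$ on $\mathbb N$ that leaves sequences of $0$s and $1$s unchanged. Its inputs are words $p\#\bullet^t$, written in symbols other than $0$ and $1$ and followed by blanks, where $p$ codes a Turing machine. It converts $t$ to binary, runs a universal machine on $p$ and $t$, and leaves only the output, followed by blanks.

The conversion takes $O(t)$ steps: the symbols $\bullet$ move, one per step, into a binary counter on a second track, whose carries travel one cell per step. If $p$ witnesses that $z$ is fast, the rest takes time polynomial in $\log t$. So there is an integer $C$, independent of $p$, such that for all large $t$,
$$H^s(p\#\bullet^t)=z_t\qquad\text{whenever } s\ge Ct.$$

Add a marked copy of each input symbol. Define a cellular automaton $G$ by applying, at the cell $(t,i)$, the first of the following rules that applies.

1. If the cell is marked, remove the mark.
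2. If $(t-1,i)$ is marked, copy its marked symbol.
3. If $(t-1,i-1)$ is marked, write a marked $\bullet$.
4. Apply $H$ within column $t$, reading marked symbols as blanks.

Let $c$ have the marked word $p\#$ in column $0$ and blanks elsewhere. In $G^s(c)$, column $s$ holds the marked word $p\#\bullet^s$. Later columns are blank, and each column $t<s$ holds $H^{s-t-1}(p\#\bullet^t)$.

Put $F=\sigma\circ G^{C+2}$. This agrees with $\sigma$ on $\Omega$. Columns interact only through marks, and the marked column is never shifted out. Hence $F^n(c)=\sigma^nG^{(C+2)n}(c)$. For fixed $t$ and large $n$, column $t$ of this configuration is
$$H^{(C+1)n-t-1}(p\#\bullet^{t+n})=z_{t+n},$$
because $(C+1)n-t-1\ge C(t+n)$ for large $n$. So $F^n(c)$ and $\sigma^nz$ eventually agree on each column, and they have the same accumulation points. ∎

Let $f_1$ be the clean map that Proposition 3 assigns to this automaton. We can now state the main result.

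**Theorem 1.** *Up to conjugacy, the limit systems of finite clean maps on compact modal spaces, over finitely many atoms and agents, are as follows.*

1. *For Boolean, static maps, the limit system is a fixed point.*
2. *For Boolean maps, the limit systems are exactly the odometers. Those of finite models are exactly the odometers with c.e. scale.*
3. *For arbitrary finite clean maps, the limit systems are exactly the chain transitive, zero-dimensional systems. Those of finite models are exactly the chain transitive $\Pi^0_2$ systems.*

*In 2, all realizations can use the single two-agent S5 map $f_0$. In 3, all realizations can use the single two-agent S5 map $f_1$, which is static and of depth one.*

*Proof.* Items 1 and 2 follow from Propositions 1 and 2.

For necessity in 3, note that modal spaces are zero-dimensional. The limit set of a point in a compact metric system is always chain transitive [11, Lemma 2.1]. Enumerate the formulas as $\varphi_0,\varphi_1,\dots$, and embed $(\boldsymbol X,f)$ in $(\Omega,\sigma)$ by recording at $(t,i)$ whether $f^t(y)\vDash\varphi_i$. A finite model is sent to a computable point $z$. A $k$-block belongs to $L(\omega_\sigma(z))$ iff it equals $(\sigma^nz)|k$ for infinitely many $n$, which is a $\Pi^0_2$ condition.

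For sufficiency, let $Y$ be a chain transitive subshift. Since $F=\sigma$ on $\Omega$, the embedding $M$ of Proposition 3 conjugates $(Y,\sigma)$ with $(M(Y),f_1)$. By Lemma 3, $Y=\omega_\sigma(z)$ for some $z$. Then $M(Y)$ is the limit set of the countable model $M(z)$.

If $L(Y)$ is $\Pi^0_2$, Lemmas 3 and 4 let us take $z$ fast. Proposition 4 gives a finite configuration $c$ with $\omega_F(c)=Y$. Proposition 3 then gives a finite model $x$ with $\omega_{f_1}(x)=M(Y)$. ∎

For example, the limit systems of finite models under $f_1$ include every irreducible shift of finite type and every minimal subshift with decidable language. They also include $(\Omega,\sigma)$ itself, which has infinite entropy.

## 6 Logical Convergence and Continuous Systems

An orbit converges logically, in the sense of [12], iff its limit set is a single point. The effectiveness of the constructions gives the exact complexity of this property.

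**Corollary 1.** *Over two-agent S5, the problem of whether the orbit of a finite model under a finite clean map converges logically is $\Pi^0_3$-complete. It remains so for the fixed map $f_1$. For Boolean maps the problem is $\Pi^0_1$-complete, and it remains so for the fixed map $f_0$.*

*Proof.* By compactness, convergence means that the truth value of every formula is eventually constant. This is a $\Pi^0_3$ condition.

Every $\Pi^0_3$ statement can effectively be put in the form "all the sets $V_0,V_1,\dots$ are finite", with the $V_i$ uniformly c.e. Let $z(t,i)=1$ iff $t=2s$ and a new element enters $V_i$ at stage $s$. Then $\omega_\sigma(z)$ is a single point iff all $V_i$ are finite. Lemma 4 and Propositions 4 and 3 effectively give a finite model with a conjugate limit system under $f_1$.

For Boolean maps, convergence means that the c.e. scale of Proposition 1 is $\{1\}$, which is a $\Pi^0_1$ condition. For hardness, apply Proposition 2 to the scale that is $\{1,2\}$ if a given machine halts and $\{1\}$ otherwise. ∎

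Van Benthem [5, Sec. 4.8] asked for connections between iterated update and continuous dynamics, such as that of evolutionary game theory. Since modal spaces are zero-dimensional, they cannot contain such systems in general. They can, however, map onto them. A system is a **factor** of another if it is the image of the latter under a continuous map that commutes with the dynamics.

**Corollary 2.** *Let $T$ be a continuous self-map of a compact set $K\subseteq\mathbb R^d$, and let $\xi\in K$ be such that the sequence $(T^t\xi)_t$ is computable. Then $(\omega_T(\xi),T)$ is a factor of the limit system of a finite model under $f_1$.*

*Proof.* After rescaling, $K\subseteq[-1,1]^d$. Signed binary expansions, with digits $-1,0,1$ coded by pairs of bits, give a continuous map $h\colon\{0,1\}^{\mathbb N}\to[-1,1]^d$. Such expansions can be computed from rational approximations. So some computable $z$ has $h(z_t)=T^t\xi$ for all $t$.

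The map $y\mapsto h(y_0)$ sends $\sigma^tz$ to $T^t\xi$. By continuity and compactness, it maps $\omega_\sigma(z)$ onto $\omega_T(\xi)$ and commutes with the dynamics there. The subshift $\omega_\sigma(z)$ is chain transitive and $\Pi^0_2$, so Theorem 1 applies. ∎

## 7 Discussion and Future Directions

Theorem 1 says what replaces the finite cycles of the Finite Evolution Conjecture. Postconditions alone lead from fixed points to odometers. One level of knowledge in the preconditions leads to all the limit behavior that topology and computability permit. Deeper preconditions, further agents and weaker frame conditions then add no new limit systems. Two agents are necessary in S5, since with one agent and finitely many atoms the modal space is finite.

The theorem classifies limit sets as abstract systems. It does not say which subsets of a modal space are limit sets, nor does it classify the full systems $(\boldsymbol X,f)$. The maps $f_0$ and $f_1$ use fixed finite sets of atoms, which we have not tried to minimize. For static maps of depth one, the number of atoms bounds what a precondition can observe, and we do not know the least number that suffices.

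Our arguments also depend on the basic modal language. In Section 5, the computation disappears from the limit because it moves beyond the reach of each formula. A common knowledge operator would still see it. A classification for languages with that operator therefore requires other constructions, as well as a substitute for compactness.
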